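# On the limits of polynomial algorithms for the random linear multidimensional assignment problem, assuming hardness of sparse LWE

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the $d$-dimensional linear assignment problem of cardinality $n$, with $d\ge3$ fixed and iid costs uniform on $n^\alpha$ values. For $\alpha<d/2$ we solve it exactly in polynomial time, almost surely, whatever the values are. For $\alpha>d/2$ we construct values for which no polynomial algorithm achieves a polynomial approximation ratio. This lower bound assumes that $d$-sparse learning with errors (LWE), with unit coefficients and low noise, is hard with $n^{d/2-\varepsilon}$ samples. The same assumption excludes the ratio $n^{d/2-2-\varepsilon}$ for costs uniform on $[0,1]$ when $d\ge5$. Under its subexponential form, the threshold for running time $n^{O(n^\lambda)}$ is $\alpha=(d+(d-2)\lambda)/2$ whenever $0\le\lambda\le(d-2)/(3d-4)$. We also correct a published convergence rate of the greedy heuristic.

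**Keywords** Multidimensional assignment problem · Approximability · Greedy heuristic · Learning with errors · Absorption

## 1 Introduction

Let $V_1,\dots,V_d$ be disjoint copies of $[n]=\{1,\dots,n\}$, and give each hyperedge $e\in E=V_1\times\dots\times V_d$ a cost $\phi_e$. The linear, or axial, multidimensional assignment problem (LMAP) [1,2] is

$$Z_n^*=\min\Big\{\sum_{e\in M}\phi_e\ \Big|\ M\subseteq E\text{ is a perfect matching}\Big\}.\tag{1}$$

Throughout, $d\ge 3$ is fixed and $Z_n$ denotes the cost returned by the algorithm under discussion. A statement holds *with high probability* (w.h.p.) if its failure probability tends to zero. It holds *almost surely* (a.s.) if the failure probabilities are summable in $n$.

Building on Kravtsov [3], Krokhmal [4] studied the greedy heuristic, which repeatedly takes a cheapest hyperedge disjoint from those already taken. For iid costs uniform on $n^\alpha$ values $0<a_n<\dots<b_n$, his conditions for asymptotic optimality restrict the growth of $b_n/a_n$. For continuous costs on $[a,b]$ they require $a>0$. We ask when a better algorithm can dispense with these restrictions.

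The optimum itself is well understood. Let $H(n,p)$ contain each element of $E$ independently with probability $p$. The threshold theorem of Frankston, Kahn, Narayanan and Park [5], which generalizes work of Johansson, Kahn and Vu [6], gives

$$H(n,p)\text{ has a perfect matching w.h.p. if }\ pn^{d-1}/\ln n\to\infty.\tag{2}$$

It is also shown in [5] that the expected optimum is $\Theta(n^{2-d})$ for uniform costs on $[0,1]$. These proofs supply no efficient algorithm. Frieze and Sorkin [7] reach cost $n^{-1+o(1)}$ for $d=3$ and explain why their method does not extend to $d>3$. We know of no earlier lower bound, even a conditional one, against all polynomial algorithms for the LMAP with iid costs.

In this work we obtain such bounds by a reduction from sparse LWE, a cryptographic problem introduced by Jain, Lin and Saha [8]. We use its unit-coefficient form, studied by Bangachev, Bresler, Tiegel and Vaikuntanathan [9]. Put

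$$\alpha_\lambda=\frac{d+(d-2)\lambda}{2},\qquad 0\le\lambda<1 .$$

Under hypothesis $\mathrm{SL}(\lambda)$ of Section 2, if $\alpha>\alpha_\lambda$, then for suitable values every algorithm running in time $n^{O(n^\lambda)}$ has relative error at least $\frac12(b_n/a_n-1)n^{\lambda-1}$ w.h.p. (Theorem 1). If $\alpha<\alpha_\lambda$ and $\lambda\le(d-2)/(3d-4)$, this running time suffices a.s. for an exact solution, with no hypothesis (Theorem 2). The case $\lambda=0$ is polynomial time. Theorem 3 treats continuous costs. The original problem of [8] yields hardness in a smaller range (Corollary 1.1).

The closest reductions we know are those of Vafa and Vaikuntanathan [10], from lattice problems to random number partitioning and the symmetric perceptron. Our final statistical test is the standard dual attack on LWE [11].

The algorithm uses absorption [12], which was applied algorithmically to random hypergraphs in [13]. It combines a template in the style of Montgomery [14] with the high-girth absorbers of Ferber and Kwan [15], in whose work the density $n^{-d/2}$ already appears. Its polynomial case is an adaptation of those ideas. To go below that density we let the absorbers grow with $n$, like the even covers of Feige, Kim and Ofek [16].

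## 2 A lower bound for LMAP with discrete iid random costs

In lower bounds, an algorithm is a family of randomized circuits, and its running time is their size. Discrete cost values are rationals with polynomially many digits. We ignore the rounding of $n^\alpha$ and the exponentially small errors caused by sampling with finitely many bits.

Let $\chi$ be a distribution on the integers with mean zero and variance $\sigma^2$, and let $q$ be a modulus. Both depend on $n$, and we require

$$q\to\infty,\qquad q\le n^{O(1)},\qquad \sigma\sqrt n=o(q).\tag{3}$$

A typical choice is a prime $q$ of order $n^2$ and a discrete Gaussian with $\sigma$ of order $n$.

The *sparse LWE problem* has $dn$ unknowns $s_v$, $v\in V=V_1\cup\dots\cup V_d$, which are independent and uniform in $\mathbb Z_q$. Each sample consists of an independent uniform $d$-subset $e\subset V$ and the label

$$y=\sum_{v\in e}s_v+\eta \pmod q,$$

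with fresh noise $\eta\sim\chi$. The task is to distinguish such samples from samples with independent uniform labels. The *advantage* of an algorithm is the absolute difference between its acceptance probabilities in the two cases.

**Hypothesis $\mathrm{SL}(\lambda)$** *There are $q,\chi$ satisfying (3) such that, for every $\mu<d-\alpha_\lambda$, every algorithm with $O(n^\mu)$ samples and running time $n^{O(n^\lambda)}$ has advantage $o(1)$.*

Thus $\mathrm{SL}(0)$ says that polynomial algorithms need $n^{d/2-o(1)}$ samples. The exponent $d-\alpha_\lambda=d(1-\lambda)/2+\lambda$ is the known tradeoff between samples and time for refuting sparse parity equations [17], where it is optimal for the sum-of-squares hierarchy [18]. Low-degree evidence for arbitrary moduli and coefficient distributions is given in [9, Appendix A]. See [19,20] for recent attacks and reductions. The hypothesis is unproved, and for fixed $d$ it is not known to follow from ordinary LWE.

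The reduction itself is unconditional. It rests on the fact that the unknowns cancel between two matchings that cover the same vertices.

**Lemma 1** *Fix $0<\gamma<d$, $0\le\lambda<1$ and $\delta>0$, and let $p=\Theta(n^{-\gamma})$. Suppose that, for infinitely many $n$, an algorithm running in time $n^{O(n^\lambda)}$ finds a matching of size at least $n-n^\lambda$ in $H(n,p)$ with probability at least $\delta$. Then, for any $q,\chi$ satisfying (3), some algorithm with $O(n^{d-\gamma})$ samples and running time $n^{O(n^\lambda)}$ has advantage at least $\delta/4-o(1)$ for those $n$.*

*Proof* Request a Poisson number of samples with mean

$$-\binom{dn}{d}\ln(1-2p)=\Theta(n^{d-\gamma}).$$

Aborting when this number exceeds twice its mean changes all probabilities by $o(1)$. The elements of $E$ that occur among the samples form a hypergraph $H^+$ distributed as $H(n,2p)$. Give each $e\in H^+$ the label $y_e$ of its first occurrence.

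Put $L=\lfloor n^\lambda\rfloor$ and perform $n^{dL+1}$ runs, independently given $H^+$. In each run, retain every hyperedge of $H^+$ with probability $1/2$ and pass the retained hypergraph, without labels, to the matching algorithm. Call the run successful if it returns a matching of the retained hypergraph of size at least $n-L$. In that case, trim the matching to size exactly $n-L$.

Each retained hypergraph is distributed as $H(n,p)$. Hence, with probability at least $\delta/2$, the conditional success probability given $H^+$ is at least $\delta/2$. For such $H^+$, Chebyshev's inequality shows that more than $n^{dL}$ runs succeed, with probability $1-o(1)$.

A run can repeat the matching of an earlier run only if it retains all $n-L$ of its hyperedges. The probability of any repetition is therefore at most

$$n^{2dL+2}\,2^{L-n}=o(1).$$

There are at most $\binom nL^d\le n^{dL}$ possible sets of uncovered vertices. So, with some probability $\pi\ge\delta/2-o(1)$, we find two different matchings $M,M'\subseteq H^+$ covering the same vertices. No label has been read, so $\pi$ is the same for both kinds of samples.

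Reject if no pair is found. Otherwise compute

$$\Delta=\sum_{e\in M}y_e-\sum_{e\in M'}y_e \pmod q,$$

and accept if $\Delta$ has a representative in $[-q/4,q/4]$.

For LWE samples every $s_v$ cancels. What remains is a signed sum of at most $2n$ independent noise terms, with variance at most $2n\sigma^2=o(q^2)$. The acceptance probability is thus $\pi(1-o(1))$. For uniform labels $\Delta$ is uniform, because $M\ne M'$, and the acceptance probability is $\pi(1/2+o(1))$. The whole procedure takes time $n^{O(n^\lambda)}$. □

**Theorem 1** *Assume $\mathrm{SL}(\lambda)$ for some $0\le\lambda<1$. Consider LMAP (1) with iid costs uniform on $n^\alpha$ values $0<a_n<\dots<b_n$, where $\alpha>\alpha_\lambda$.*

*(i) If $\alpha<d-1$, then for every choice of the values, every algorithm running in time $n^{O(n^\lambda)}$ fails w.h.p. to find an optimal solution.*

*(ii) For any $a_n,b_n$, the intermediate values can be chosen so that every algorithm running in time $n^{O(n^\lambda)}$ satisfies*

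$$\frac{Z_n}{Z_n^*}-1\ \ge\ \frac12\Big(\frac{b_n}{a_n}-1\Big)n^{\lambda-1}\qquad\text{w.h.p.}\tag{4}$$

*Proof* Choose $\gamma\le\alpha$ with $\alpha_\lambda<\gamma<d-1$, and call the lowest $n^{\alpha-\gamma}$ values cheap. The hyperedges with cheap costs form $H(n,n^{-\gamma})$. By (2), they contain a perfect matching w.h.p.

Conversely, given $H(n,n^{-\gamma})$, assign independent uniform cheap values to its hyperedges and independent uniform non-cheap values to all others. This produces the prescribed cost distribution. Run the assignment algorithm and keep the cheap hyperedges of its solution. Since $d-\gamma<d-\alpha_\lambda$, Lemma 1 and $\mathrm{SL}(\lambda)$ imply that w.h.p. the solution has more than $n^\lambda$ non-cheap hyperedges. Taking $\gamma=\alpha$ proves (i).

For (ii), let $\zeta=\min\{a_n,b_n-a_n\}/n^2$. Place the cheap values in $[a_n,a_n+\zeta]$ and the others in $[b_n-\zeta,b_n]$. Then w.h.p.

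$$Z_n^*\le n(a_n+\zeta),\qquad Z_n\ge na_n+n^\lambda(b_n-a_n-\zeta).$$

These inequalities give (4), even with $1-o(1)$ in place of $1/2$. □

In particular, $b_n/a_n=2^n$ excludes every polynomial approximation ratio. A weaker threshold follows from the original form of sparse LWE [8]. There, each of the $d$ unknowns in a sample has its own independent, uniform, nonzero coefficient, which is revealed.

**Corollary 1.1** *Let $\varepsilon>0$ and $2+\varepsilon<\mu<d/2$. Consider the problem of [8] with $t$ unknowns, $q=\Theta(t^{1+\varepsilon})$ and $\sigma^2=o(t^\varepsilon)$. Suppose that polynomial algorithms with $O(t^\mu)$ samples have advantage $o(1)$. Then the conclusions of Theorem 1 hold, with $\lambda=0$, for $\alpha>d-\mu/(2+\varepsilon)$.*

*Proof* Let $t$ be the least multiple of $d$ with $(q-1)t/d\ge n$, so that $n=\Theta(t^{2+\varepsilon})$. Split the unknowns into $d$ equal blocks. Let $V_j$ consist of $n$ pairs $(i,c)$ with $i$ in block $j$ and $c\ne0$, and set $s_{(i,c)}=cs_i$.

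A sample forms any given hyperedge with the same probability, of order $n^{-d}$. Also $n\sigma^2=o(q^2)$. The proof of Lemma 1 never uses the distribution of the unknowns, so it applies after the Poisson mean is adjusted by a constant factor. It needs $O(t^{(2+\varepsilon)(d-\gamma)})$ samples. Since $d-\mu/(2+\varepsilon)<d-1$, the proof of Theorem 1 applies as well. □

Theorem 1 of [4] states that the relative error of the greedy heuristic is $O\big((b_n/a_n-1)n^{\alpha/d-1}\ln^{1/d}n\big)$. For $\alpha$ close to $d-1$ this would conflict with (4). However, its proof treats the submatrix left by the heuristic as if it were chosen independently of the costs. The exponent $\alpha/d$ must be replaced by $\alpha/(d-1)$.

**Proposition 1** *Let $0<\alpha<d-1$, and let $K_n$ count the hyperedges of the greedy solution that cost more than $a_n$. With any tie-breaking rule, $K_n=O\big((n^\alpha\ln n)^{1/(d-1)}\big)$ a.s. With uniformly random tie-breaking, w.h.p.*

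$$K_n=(1+o(1))\Big(\frac{n^\alpha}{d-1}\Big)^{1/(d-1)}.$$

*Proof* If $K_n\ge k$, some submatrix of side $k$ does not contain $a_n$. This has probability at most $n^{dk}\exp(-k^d/n^\alpha)$, which is at most $n^{-2}$ once $k^{d-1}\ge(d+2)n^\alpha\ln n$.

For the second claim, write the costs as a nondecreasing function of independent standard exponentials $\psi_e$. Then $\phi_e=a_n$ exactly when $\psi_e\le\tau=-\ln(1-n^{-\alpha})$. Running the heuristic on $\psi$ implements random tie-breaking. By memorylessness, the value selected when $k$ indices remain in each dimension is

$$T_k=\sum_{j=k}^n\xi_j/j^d,$$

where the $\xi_j$ are independent standard exponentials. For $k\to\infty$ with $k=o(n)$, its mean is $(1+o(1))k^{1-d}/(d-1)$ and its variance is $O(k^{1-2d})$. Since $K_n\ge k$ exactly when $T_k>\tau$, Chebyshev's inequality completes the proof. □

*Remark 1.1* Take $a_n=1$ and all other values in $[2,3]$. By (2), $Z_n^*=n$ w.h.p. With random tie-breaking, the greedy error therefore has order $n^{\alpha/(d-1)-1}$. This is an unconditional counterexample to the rate in [4].

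*Remark 1.2* Let $d/2<\alpha<d-1$ and $D=n^{d-1-\alpha}$. Up to a logarithm, the greedy heuristic guarantees relative error $(b_n/a_n-1)D^{-1/(d-1)}$. If $\mathrm{SL}(\lambda)$ holds for all $\lambda$, then (4) shows that no polynomial algorithm guarantees $(b_n/a_n-1)D^{-2/(d-2)-\varepsilon}$ for all sets of values. The exponent of the greedy rate can then be improved by a factor of at most $2(d-1)/(d-2)$.

## 3 An exact algorithm for LMAP with discrete iid random costs

In this section $H=H(n,p)$ with $p=\Theta(n^{-\alpha})$, where

$$0\le\lambda<1,\qquad 0<\alpha<\min\{\alpha_\lambda,\ (d-1)(1-\lambda)\}.\tag{5}$$

Choose $\theta$ with $\alpha/(d-1)<\theta<1-\lambda$, and put

$$\ell=\lceil n^\lambda\rceil,\qquad u=\lceil n^\theta\rceil,\qquad r=(d-1)u.$$

The algorithm matches greedily until $u$ vertices remain in each dimension. It finishes with a structure prepared in advance. The first ingredient is an explicit template of the kind used in [14], obtained from classical monotone routing [21].

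**Lemma 2** *There is an explicit bipartite graph with sides $X,Y$, maximum degree at most $3$ and $O(r\ln r)$ nodes, and a set $R\subseteq Y$ of size $2r$, such that deleting any $r$ elements of $R$ leaves a graph with a perfect matching.*

*Proof* Let $h=\lceil\log_2(2r)\rceil$, $Y=[2r]\times\{0,\dots,h-1\}$ and $R=[2r]\times\{0\}$. Let $X$ be a separate copy of

$$\big([2r]\times\{1,\dots,h-1\}\big)\cup\big([r]\times\{h\}\big).$$

Join $(i,k)\in X$ to those of $(i,k)$, $(i,k-1)$ and $(i+2^{k-1},k-1)$ that lie in $Y$.

Let $z_1<\dots<z_r$ be the first coordinates of the surviving elements of $R$, and put

$$z_j(k)=j+2^k\lfloor (z_j-j)/2^k\rfloor .$$

Since $z_j-j$ is nondecreasing, $z_j(k)$ is strictly increasing in $j$. Moreover $z_j(0)=z_j$, $z_j(h)=j$, and $z_j(k-1)-z_j(k)\in\{0,2^{k-1}\}$. Match $(z_j(k),k)\in X$ to $(z_j(k-1),k-1)\in Y$ for $1\le k\le h$. Match every other node of $X$ to its copy in $Y$. □

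Identify $Y$ with a set of indices in $[n]$, used in every dimension. Call a hyperedge a *demand* if its $d$ indices have a common neighbor in $X$. There are $O(u\ln n)$ demands, and each vertex lies in at most $3^d$ of them.

Suppose that $r$ vertices of $R$ are deleted in each dimension. Lemma 2 gives matchings $\pi_1,\dots,\pi_d$, one for each dimension. The demands

$$(\pi_1(x),\dots,\pi_d(x)),\qquad x\in X,\tag{6}$$

partition the surviving vertices with indices in $Y$.

Demands need not belong to $H$, so we simulate them. Let $\beta=\alpha_\lambda-\alpha>0$, and fix an integer $g\ge\max\{3,(2d+6)/\beta\}$. Fix a $d$-regular bipartite graph $G_0$ of girth greater than $g$, with a proper edge coloring by $1,\dots,d$. We call its vertices *nodes* and its edges *links*, and write $c_0$ for the number of links.

A *lift* of $G_0$ replaces each node by $\ell$ copies and each link by a perfect matching between the corresponding copies. Every lift is $d$-regular and bipartite, has girth greater than $g$, and inherits the coloring. All lifts have the same node set, in which we fix a node $o$.

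A *candidate* for a demand $e$ is a lift together with an injective labelling of its links. Links of color $c$ receive vertices of $V_c$, and the links at $o$ receive the vertices of $e$. The other labels, fewer than $c_0\ell$ in number, form the *interior*. Each node spells the hyperedge formed by the labels of its links. The candidate is an *absorber* if every node other than $o$ spells a hyperedge of $H$.

An absorber supplies two matchings in $H$. The side of the lift containing $o$, with $o$ removed, covers exactly the interior. The other side covers the interior together with $e$.

Finally, let $w=\lfloor n/(4\log_2n)\rfloor$. Reserve $\lfloor\log_2n\rfloor$ disjoint *pools* outside $Y$, each with $2w$ vertices in every dimension.

**Algorithm 1** Finding a perfect matching in $H$

1. For each pool in turn, go through the demands that have no absorber yet. Search exhaustively for an absorber whose interior lies in the pool and avoids all earlier interiors, and assign it if one exists.
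2. Greedily match the vertices outside $Y$ and outside the interiors, using hyperedges of $H$, until exactly $u$ remain in each dimension.
3. Cover each remaining vertex by a hyperedge of $H$ whose other $d-1$ vertices are unused vertices of $R$.
4. Compute the demands (6). For each of them, use the matching of its absorber that covers the demand. For every other demand, use the matching that covers only the interior.

If a step cannot be completed, the algorithm returns an arbitrary feasible solution of (1). The running time is $n^{O(\ell)}$. The next lemma controls Step 1.

**Lemma 3** *With probability $1-\exp(-n^{\Omega(1)})$, the following holds for every pool, every set $Q$ of $k\ge1$ demands and every set $W$ of at most $c_0k\ell$ vertices. Some demand in $Q$ has an absorber whose interior lies in the pool and avoids $W$.*

*Proof* Fix the pool, $Q$ and $W$. Since $k\ell=O(u\ell\ln n)\le n^{1-\Omega(1)}$, we can select $w$ pool vertices outside $W$ in each dimension. We can also select $k'\ge k/(d3^d)$ pairwise disjoint demands from $Q$.

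Consider all candidates built on these demands and vertices. Identify each with the set of hyperedges spelled by its nodes other than $o$, and let $A'$ be a uniformly random candidate. All these sets have the same size. Janson's inequality [22, Theorem 2.18] therefore bounds the probability that none lies in $H$ by $\exp(-1/\Sigma)$, where

$$\Sigma=\max_A\sum_{\emptyset\ne S\subseteq A}p^{-|S|}\,\mathsf P\{S\subseteq A'\}$$

and $A$ ranges over the candidates.

Fix $A$ and regard $S$ as a set of $j$ nodes of its lift. Let $x$ count the links within $S$, and let $\rho$ count the links between $S$ and $o$. The hyperedges of $S$ contain $v=dj-x-\rho$ pool vertices.

There are at most $(O(\ell))^j$ choices for the nodes of $A'$ that spell $S$. For each choice, the lift of $A'$ must contain $x$ specified links, and then $v$ specified links must receive specified labels. Since $m(m-1)\cdots(m-i+1)\ge(m/\mathrm e)^i$ for $i\le m$, these events have probabilities at most $(\mathrm e/\ell)^x$ and $(\mathrm e/w)^v$. If $\rho>0$, the two demands must also coincide, which contributes a factor $1/k'$.

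Thus, for a constant $C$, the term of $\Sigma$ indexed by $S$ is at most

$$\omega(S)=(C/p)^j\,\ell^{\,j-x}\,w^{\,x+\rho-dj}$$

when $\rho=0$, and at most $\omega(S)/k'$ when $\rho>0$. The weight $\omega$ is multiplicative over the connected components of $S$. Let $\Sigma_0$ and $\Sigma_1$ be its sums over connected sets with $\rho=0$ and $\rho>0$ respectively, for a maximizing $A$. Then

$$\Sigma\le \mathrm e^{\Sigma_0}-1+\mathrm e^{\Sigma_0}\big(\mathrm e^{\Sigma_1}-1\big)/k'.\tag{7}$$

Each node lies in at most $(\mathrm ed)^j$ connected sets of size $j$. For $j\ge g$, the bounds $x\le dj/2$, $\rho\le d$ and $\ell\le w$ give

$$\omega(S)\le n^d\big(Cp^{-1}\ell^{1-d/2}w^{-d/2}\big)^j=n^{d-(\beta-o(1))j}.$$

All such sets together contribute at most $O(n^{d+1})\sum_{j\ge g}n^{-\beta j/2}=O(n^{-2})$.

For connected $S$ with $j<g$, the set $S\cup\{o\}$ spans no cycle. Hence $x=j-1$ and $\rho\le1$. With $D=n^{d-1-\alpha}$, we obtain

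$$\omega(S)=\ell w^{\rho-1}\Big(\frac{C}{pw^{d-1}}\Big)^j\le n^{o(1)}\,\frac{\ell\, n^{\rho-1}}{D}.$$

There are $O(\ell)$ such sets, and $O(1)$ of them have $\rho=1$. Therefore

$$\Sigma_0\le n^{o(1)}\frac{\ell^2}{nD}+O(n^{-2}),\qquad \Sigma_1\le n^{o(1)}\frac{\ell}{D}+O(n^{-2}).$$

By (5), $d-1-\alpha>(d-1)\lambda\ge2\lambda$, so $\ell^2/D=n^{-\Omega(1)}$. As $k\ell\le n$, inequality (7) yields

$$k\ell\,\Sigma=O(n\Sigma_0+\ell\Sigma_1)\le n^{-\Omega(1)}.$$

The failure probability for our fixed choice is thus at most $\exp(-k\ell n^{\Omega(1)})$, uniformly in $k$. There are $n^{O(k\ell)}$ choices of the pool, $Q$ and $W$. Summing over these choices and over $k$ proves the lemma. □

**Theorem 2** *Under (5), Algorithm 1 finds a perfect matching of $H$ a.s., in time $n^{O(n^\lambda)}$. Consequently, LMAP (1) with iid costs uniform on any $n^\alpha$ values is solved exactly a.s. within this time.*

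*Proof* Suppose that a pool leaves $k\ge1$ demands unserved and serves at most $k$. The interiors used in that pool contain at most $c_0k\ell$ vertices. By Lemma 3, one of the unserved demands has an absorber avoiding them, which the search would have found. So each pool at least halves the number of unserved demands. There are $o(n)$ demands, and Step 1 serves them all.

Each interior has equally many vertices in all dimensions. Step 2 therefore starts with $n-o(n)$ vertices in each dimension, the same number in each. It can get stuck only if a submatrix of side $u$ contains no hyperedge of $H$. This has probability at most $n^{du}\exp(-pu^d)=\exp(-n^{\Omega(1)})$, because $pu^{d-1}=n^{\Omega(1)}$.

Steps 1 and 2 inspect only hyperedges with at most one index in $Y$. Those inspected in Step 3 have $d-1\ge2$ indices in $Y$, and they differ for different remaining vertices. Each vertex thus has at least $r^{d-1}$ uninspected choices. Step 3 fails with probability at most $du\exp(-pr^{d-1})=\exp(-n^{\Omega(1)})$.

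Step 3 uses exactly $(d-1)u=r$ vertices of $R$ in each dimension. Step 4 then covers the rest of $Y$ and all the interiors, which completes a perfect matching. For the LMAP, let $H$ consist of the hyperedges of cost $a_n$. A perfect matching of $H$ costs $na_n$ and is optimal. □

The minimum in (5) equals $\alpha_\lambda$ exactly when $\lambda\le(d-2)/(3d-4)$. In that range Theorems 1 and 2 meet.

**Corollary 2.1** *Let $0\le\lambda\le(d-2)/(3d-4)$ and assume $\mathrm{SL}(\lambda)$. For $0<\alpha<\alpha_\lambda$, time $n^{O(n^\lambda)}$ suffices a.s. for an exact solution, for every set of $n^\alpha$ values. For $\alpha>\alpha_\lambda$, there are values for which every algorithm with this running time exceeds any given polynomial approximation ratio w.h.p.*

## 4 Bounds for LMAP with continuous iid costs

Let $F$ be a continuous distribution whose support has left endpoint $a\ge0$. Write $\phi_e=F^{-1}(U_e)$, where the $U_e$ are independent and uniform on $[0,1]$. An algorithm receives polynomially many binary digits of each $U_e$. For the distributions in the corollaries below, this lets it compute the costs to polynomially many digits.

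**Theorem 3** *Let $0<\varepsilon<d/2$.*

*(i) Some polynomial algorithm returns a.s. a solution in which every hyperedge has $U_e\le n^{-d/2+\varepsilon}$. Hence $Z_n\le nF^{-1}(n^{-d/2+\varepsilon})$.*

*(ii) Under $\mathrm{SL}(0)$, the solution returned by any polynomial algorithm contains w.h.p. a hyperedge with $U_e\ge n^{-d/2-\varepsilon}$. Hence $Z_n\ge(n-1)a+F^{-1}(n^{-d/2-\varepsilon})$.*

*Proof* For (i), round $n^{-d/2+\varepsilon}$ down to a power of two, $p$. Apply Theorem 2 with $\lambda=0$ to $H=\{e\mid U_e<p\}$.

For (ii), round $n^{-d/2-\varepsilon}$ up to a power of two, $p$. Given $H(n,p)$, draw $U_e$ uniformly from $[0,p)$ on its hyperedges and from $[p,1)$ elsewhere. The resulting $U_e$ are independent and uniform. By Lemma 1 and $\mathrm{SL}(0)$, the returned solution lies inside $H(n,p)$ with probability $o(1)$. □

Under $\mathrm{SL}(0)$, it follows that no change of polynomial algorithm can remove the condition $a>0$ from Theorem 2 of [4].

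**Corollary 3.1** *Let $F^{-1}(z)=z^\nu$ with $\nu>2/(d-2)$, and let $\varepsilon>0$. Under $\mathrm{SL}(0)$, every polynomial algorithm satisfies*

$$Z_n/Z_n^*\ge n^{\nu(d-2)/2-1-\varepsilon}\qquad\text{w.h.p.}$$

*For uniform costs on $[0,1]$ and $d\ge5$, this bound is $n^{d/2-2-\varepsilon}$. Unconditionally, the ratio $n^{\nu(d-2)/2+\varepsilon}$ is attained w.h.p. in polynomial time.*

*Proof* By (2), w.h.p. some perfect matching has $U_e\le n^{1-d}\ln^2n$ on all its hyperedges. On the other hand, w.h.p. fewer than $n/2$ hyperedges have $U_e\le n^{1-d}/4$. Hence $Z_n^*=n^{1-\nu(d-1)+o(1)}$ w.h.p. Now apply Theorem 3 with a sufficiently small parameter in place of $\varepsilon$. □

**Corollary 3.2** *Let the costs be uniform on $[a,b]$ with $a>0$, and let $d\ge5$ and $\varepsilon>0$. Relative error $n^{-d/2+\varepsilon}$ is attained a.s. in polynomial time. Under $\mathrm{SL}(0)$, every polynomial algorithm has relative error at least $n^{-d/2-1-\varepsilon}$ w.h.p.*

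*Proof* We always have $Z_n^*\ge na$, and w.h.p. $Z_n^*\le na+(b-a)n^{2-d}\ln^2n$. Since $d-2>d/2$, both claims follow from Theorem 3 with a sufficiently small parameter. □

*Remark 3.1* The two bounds in each corollary differ by a factor of about $n$, because Theorem 3(ii) forces only one expensive hyperedge. This gap disappears in the bottleneck problem, where the sum in (1) is replaced by a maximum. For uniform costs on $[0,1]$ its optimum is $n^{1-d+o(1)}$ w.h.p. Under $\mathrm{SL}(0)$, the best exponent of a polynomial-time approximation ratio is then exactly $d/2-1$, for every $d\ge3$.

## 5 Conclusions

An algorithm that finds a nearly complete cheap assignment in a random array can be used to solve sparse LWE. Assuming hardness of that problem, the restriction on $b_n/a_n$ in the discrete model can be removed in polynomial time for $\alpha<d/2$, and cannot be removed for $\alpha>d/2$. Under the same assumption, uniform costs on $[0,1]$ are hard to approximate within a power of $n$ when $d\ge5$.

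The subexponential bounds match for $\lambda\le(d-2)/(3d-4)$. Our results do not settle the boundary $\alpha=\alpha_\lambda$, the threshold for larger $\lambda$, or the approximability of uniform costs on $[0,1]$ for $d=3,4$.
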